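# A square-root law for Howard's algorithm near a dividend barrier in the Cramér–Lundberg model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Howard's policy iteration for the finite-difference scheme of the optimal dividend problem in the Cramér–Lundberg model, with proportional reinsurance and a prescribed limit on capital injections. We assume that the claim density is $C^2$ and that the optimal policy has a single nondegenerate barrier $b^*>0$. The algorithm is started near the optimum, from a policy whose loss is of the order caused by its misplaced barrier. We prove that the barriers $b_n$ alternate around $b^*$ and that $n|b_n-b^*|\to 3c_*/(\lambda+q)$ as $n\to\infty$ and $\delta n^2\to0$. Here $\delta$ is the mesh, $c_*$ the net premium rate at the barrier, $\lambda$ the claim rate and $q$ the discount rate. The number of iterations needed for an error of order $\delta$ is of exact order $\delta^{-1/2}$. For exponential claims and a fixed treaty, this holds from every initial barrier other than $b^*$. Near the optimum, moving the barrier only half as far reduces the count to $O(\log(1/\delta))$, and to $O(\log\log(1/\delta))$ for a fixed treaty.

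## 1 Introduction

This paper concerns the speed of policy iteration in the optimal dividend problem. Aljaberi, Khedher and Mnif [1] study a Cramér–Lundberg insurer who buys proportional reinsurance, covers deficits up to a limit $a$ by capital injections, and pays dividends at a barrier. Their model extends that of [4]. They discretise the Hamilton–Jacobi–Bellman (HJB) equation, apply Howard's algorithm [10] on 300 nodes, and report fast convergence. Policy iteration is also used for related dividend problems in [3, 13]. We ask how the number of iterations depends on the mesh $\delta$.

Howard's algorithm is a form of Newton's method [14]. On a fixed grid it converges superlinearly under standard hypotheses [7], and for classes of controlled diffusions it converges geometrically [11]. For discrete obstacle problems with $N$ nodes it needs $O(N)$ iterations [7]. Reisinger and Witte [15] show that this order is attained, because the free boundary advances by one node per step. For first-order equations with regular controls, Cho and Kim [9] give a sufficient count of order $\delta^{-1}\log(1/\delta)$, without a matching lower bound.

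For singular and impulse control schemes, convergence is established in [6, 8], and the general bound on the count is the number of policies [6]. A policy improvement theorem for singularly controlled diffusions is proved in [12], and direct methods for computing dividend bands are developed in [2]. We know of no earlier sharp iteration count for a Cramér–Lundberg dividend scheme.

We find a behaviour that differs from both Newton's method and the obstacle problem. We assume a $C^2$ claim density and a single nondegenerate optimal barrier (Assumption 2.1). Near the optimum, each step then reflects the barrier across its optimal position. In a suitable coordinate $s\approx b-b^*$, the step is, up to controlled errors,
$$s\longmapsto -s+\frac{2(\lambda+q)}{3c_*}\,(s^+)^2 .$$
Suppose that the initial loss is small and of order $|b_0-b^*|^2$. Then, for large $n$ with $\delta n^2$ small, the barrier error is approximately $3c_*/((\lambda+q)n)$, and the value error is of order $n^{-2}$ (Theorem 3.5). The claim law enters the constant only through $c_*$. The iteration count is of order $\delta^{-1/2}$, and the usual stopping test understates the error (Corollary 3.7).

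The proof follows the function $\Lambda$ that Azcue and Muler [5] use to describe dividend bands. A step that raises the barrier balances an integral of its slope function with a constant weight. A step that lowers it does so with an exponential weight. The slow progress comes from the difference between these weights. The retention updates are controlled by the monotonicity of the algorithm, so we need no regularity or uniqueness of the optimal retention away from $b^*$.

Section 2 describes the scheme and Section 3 proves the rate. Section 4 verifies the assumption for exponential claims and treats arbitrary initial barriers for a fixed treaty. Section 5 studies the half-step algorithm, and Section 6 concludes.

## 2 Problem formulation

Claims $U$ arrive at rate $\lambda>0$ and have finite mean and density $f\in C^2([0,\infty))$. A retention $\alpha$ leaves the premium rate
$$c(\alpha)=\lambda\mathbb E(U)\,[1+\eta_1-(1-\alpha)(1+\eta_2)],\qquad 0<\eta_1<\eta_2 .$$
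Retentions belong to a compact set $\mathcal U\subset(0,1]$ on which $c>0$. We speak of a *fixed treaty* when $\mathcal U$ is a single point. The discount rate is $q>0$.

We work on $[0,R]$, with supremum norm $\|\cdot\|$. As in [1, Section 5], the value of a deficit is prescribed: functions are extended by $u(y)=k(y+a)^+$ for $y<0$, where $k>1$ and $a\ge0$. The case $a=0$ has no injections. With $f_\alpha(y)=f(y/\alpha)/\alpha$, put
$$T^\alpha u(x)=\int_{-a}^x u(y)f_\alpha(x-y)\,dy,\qquad T_0^\alpha u(x)=\int_0^x u(y)f_\alpha(x-y)\,dy,$$
$$\Lambda^\alpha u=c(\alpha)+\lambda T^\alpha u-(\lambda+q)u,\qquad H^\alpha u=\Lambda^\alpha u+c(\alpha)(u'-1).$$
The HJB equation is $\max\{\max_\alpha H^\alpha v,\ 1-v'\}=0$.

**Assumption 2.1.** There are $v\in C^1([0,R])$, $b^*\in(0,R)$, $\alpha^*\in\mathcal U$ and $\kappa>0$ such that:

- (A1) On $[0,b^*)$, $\max_\alpha H^\alpha v=0$ and $v'>1$. On $(b^*,R]$, $\max_\alpha H^\alpha v<0$ and $v'=1$.
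- (A2) $\Lambda^\alpha v(b^*)\le-\kappa|\alpha-\alpha^*|$ for all $\alpha\in\mathcal U$.
- (A3) $\beta:=-\lambda(T^{\alpha^*}v)''(b^*)>0$.

Condition (A1) describes a strictly optimal barrier. Condition (A2) is automatic for a fixed treaty. For finite $\mathcal U$ it says that the optimal retention at $b^*$ is unique. Condition (A3) amounts to $v'''(b^*-)>0$. We omit the superscript when $\alpha=\alpha^*$, and write
$$c_*=c(\alpha^*),\qquad \omega=\frac{\lambda+q}{c_*},\qquad \sigma[u]=\lambda(Tu)'-(\lambda+q).$$

**The scheme.** Let $\delta=R/N$ and $x_j=j\delta$. We identify a grid function with its piecewise linear interpolant, and set $Du_j=(u_{j+1}-u_j)/\delta$ and
$$H_j^\alpha u=\Lambda^\alpha u(x_j)+c(\alpha)(Du_j-1),\qquad B_ju=1-Du_{j-1}.$$
A *policy* $\pi$ consists of a set $\mathcal D$ of dividend nodes, containing $N$ but not $0$, and a retention $\alpha_j$ at each remaining node. The latter are the *continuation nodes*. The residual $P_j^\pi u$ is $B_ju$ for $j\in\mathcal D$ and $H_j^{\alpha_j}u$ otherwise. The value $v^\pi$ solves $P^\pi v^\pi=0$. A *barrier policy* with barrier $x_m$ has $\mathcal D=\{m+1,\dots,N\}$.

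**Howard's algorithm.** Given $v_n=v^{\pi_n}$, the policy $\pi_{n+1}$ uses any maximiser of $H_j^\alpha v_n$ as its retention. A node $0<j<N$ is a dividend node of $\pi_{n+1}$ if and only if $B_jv_n>\max_\alpha H_j^\alpha v_n$.

The differences and the switching rule are those of [1]. We have specified the quadrature and the last node, and excluded the retention with zero premium. We also treat $u_0$ as an unknown instead of imposing $u_0=ka$, since the drift at $0$ points into the domain.

## 3 The Howard iterates near the optimal barrier

Assumption 2.1 is in force in this section. The argument has three parts:

1. We collect estimates for $v$ and for the scheme.
2. We compute one step of the algorithm.
3. We solve the resulting recursion.

The constants $C$, and those implicit in $O(\cdot)$, depend on the model but not on $\delta$, $n$ or the policy.

### 3.1 Some preliminary estimates

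**Lemma 3.1.** *The function $v'$ is Lipschitz, $\sigma[v](b^*)=0$, and for all $x\in[0,R]$ and $\alpha\in\mathcal U$,*
$$\Lambda^\alpha v(x)\le-C^{-1}(x-b^*)^2,\qquad |\Lambda v(x)|+|v'(x)-1|\le C(x-b^*)^2. \tag{3.1}$$
*For Lipschitz functions $u,\bar u$ on $[0,R]$ and almost every $x$,*
$$\|\sigma[u]-\sigma[\bar u]\|\le C\|u-\bar u\|,\qquad |\sigma[u]'(x)+\beta|\le C\big(|x-b^*|+\|u-v\|+|u'(x)-1|\big). \tag{3.2}$$
*If $|x-b^*|+\|u-v\|+|p-1|$ is sufficiently small, then $\alpha^*$ is the only maximiser of $\Lambda^\alpha u(x)+c(\alpha)(p-1)$.*

*Proof.* Differentiation gives
$$(T^\alpha u)'(x)=f_\alpha(0)u(x)+\int_{-a}^x u(y)f_\alpha'(x-y)\,dy,$$
$$(T^\alpha u)''(x)=f_\alpha(0)u'(x)+f_\alpha'(0)u(x)+\int_{-a}^x u(y)f_\alpha''(x-y)\,dy.$$
On $[0,b^*]$ we have $v'=1-\max_\alpha\Lambda^\alpha v/c(\alpha)$, so $v'$ is Lipschitz. For $u=v$ the last integral is Lipschitz in $x$, because the extension of $v$ has bounded variation. Thus $\sigma[v]'$ is Lipschitz and equals $-\beta$ at $b^*$. Both bounds in (3.2) follow.

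The functions $f_\alpha$ and $f_\alpha'$ are Lipschitz in $\alpha$, uniformly on $[0,R+a]$. Hence (A2) gives
$$\Lambda^\alpha u(x)-\Lambda u(x)+(c(\alpha)-c_*)(p-1)\le|\alpha-\alpha^*|\big[-\kappa+C(|x-b^*|+\|u-v\|+|p-1|)\big].$$
This proves the last assertion.

By (A1), $\max_\alpha\Lambda^\alpha v$ vanishes at $b^*$ and is negative elsewhere. So $\Lambda v$ attains its maximum $0$ at $b^*$, and $\sigma[v](b^*)=(\Lambda v)'(b^*)=0$. Near $b^*$ the maximising retention is $\alpha^*$, so there $v'-1=-c_*^{-1}\Lambda v\,\mathbf 1_{\{x<b^*\}}$. Consequently
$$(\Lambda v)'=\sigma[v]+\omega\,\Lambda v\,\mathbf 1_{\{x<b^*\}}=-\beta(x-b^*)+o(|x-b^*|).$$
This proves (3.1) near $b^*$, and compactness extends it to $[0,R]$. ∎

Let $L^\pi$ be the linear part of $P^\pi$. Thus $L_j^\pi g=-Dg_{j-1}$ for $j\in\mathcal D$, and otherwise
$$L_j^\pi g=c(\alpha_j)Dg_j+\lambda T_0^{\alpha_j}g(x_j)-(\lambda+q)g_j .$$
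Let $\hat v$ be the interpolant of $v$. Let $\pi^*$ be a policy whose barrier is the last node not exceeding $b^*$ and whose retentions maximise $H^\alpha v(x_j)$.

**Lemma 3.2.** *Let $\pi$ be a policy, and let $\tau\ge0$ and $\rho_j\ge0$.*

1. *The value $v^\pi$ exists and is unique. If $P^\pi u\le0$ then $v^\pi\le u$. If $P^\pi u\ge0$ then $v^\pi\ge u$.*
2. *Suppose that $\rho_{j-1}=\rho_j=0$ for $j\in\mathcal D$. If $P_j^\pi u\le\tau+\rho_j$ for all $j$, then $v^\pi\le u+C(\tau+\delta\sum_j\rho_j)$. If $|P^\pi u|\le\tau$, then $\|v^\pi-u\|\le C\tau$.*
3. *Suppose that $\pi$ has barrier $x_m$, that $g\ge0$, and that $L_j^\pi g\le\tau-\rho_j$ for $j\le m$. Then $\max_{j\le m+1}g_j+\delta\sum_{j\le m}\rho_j\le C(g_0+\tau)$.*
4. *There is a constant $C_0$ such that $v^\pi\le\min(v,\hat v)+C_0\delta$ for all $\pi$, and $\|v^{\pi^*}-v\|\le C_0\delta$.*

*Proof.* 1. Suppose that $L^\pi g\ge0$ and that $g$ has a positive maximum, first attained at $j$. If $j\in\mathcal D$, then $g_{j-1}\ge g_j$, which is impossible. Otherwise $L_j^\pi g\le-qg_j<0$, which is also impossible. Hence $g\le0$. This gives invertibility and comparison.

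2. Put $S=\delta\sum_j\rho_j/\min c$, and
$$g_j=K+\tau x_j-\frac{\delta}{\min c}\sum_{i<j}\rho_i,\qquad qK=(1+\max c+\lambda R)\tau+(\lambda+q)S .$$
Then $0\le K-S\le g\le K+\tau R$, and substitution gives $L_j^\pi g\le-\tau-\rho_j$ at every node. Apply part 1 to $u+g$, and also to $u-g$ for the second statement.

3. Since $T_0^\alpha g\ge0$, we have $g_{j+1}\le(1+C\delta)g_j+C\delta\tau-\delta\rho_j/\max c$. Gronwall's inequality bounds $g_j$, and summation over $j$ then bounds $\delta\sum\rho_j$.

4. As $v'$ is Lipschitz, the discrete residuals of $\hat v$ differ from the continuous residuals of $v$ by $O(\delta)$. Thus $P^\pi\hat v\le C\delta$ and $|P^{\pi^*}\hat v|\le C\delta$. Apply part 2. ∎

By part 1, Howard's values satisfy $v_{n+1}\ge v_n$.

### 3.2 One step of the algorithm

We fix positive numbers $r$, $\varepsilon$ and $\delta_0$, in this order, small enough for the arguments below. The constants $C$ do not depend on $\varepsilon$ or $\delta_0$. We assume $\delta\le\delta_0$ and put
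$$Z=[b^*-r,\ b^*+r],\qquad Z'=[b^*-r/2,\ b^*+r/2].$$
A barrier policy is *regular* if $\|v^\pi-v\|\le\varepsilon$ and it uses $\alpha^*$ at its continuation nodes in $Z$. We measure its loss by
$$E(\pi)=v(0)-v^\pi(0)+(C_0+1)\delta\ \ge\ \delta .$$

**Proposition 3.3.** *Let $\pi$ be regular, with value $u$ and barrier $b=x_m$. Write $E=E(\pi)$ and $\sigma=\sigma[u]$.*

1. *We have $(b-b^*)^2\le C\|u-v\|$ and $C^{-1}E\le\|u-v\|+\delta\le CE$.*
2. *The function $\sigma$ has a unique zero $z$ in $Z'$, and $z=b^*+O(E)$. The coordinate*
$$\xi(x)=\operatorname{sign}(x-z)\Big(\frac2\beta\int_x^z\sigma\Big)^{1/2},\qquad x\in Z',$$
*satisfies $1/3\le\xi'\le3$ almost everywhere, and $\xi(x)=(x-z)(1+O(|x-z|+E))$. In particular, $s:=\xi(b)$ satisfies*
$$s^2\le CE,\qquad b-b^*=s+O(E). \tag{3.3}$$
3. *Howard's step produces a barrier policy that uses $\alpha^*$ in $Z$. Its barrier $b^H$ lies between $b$ and a point $\tilde b\in Z'$ such that $|b^H-\tilde b|\le\delta$, $|\xi(\tilde b)|\le2|s|$ and*
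$$\xi(\tilde b)=-s+\tfrac23\omega(s^+)^2+O(|s|^3+s^2E+\delta). \tag{3.4}$$

*Proof.* 1. Put $e=\|u-v\|$. By (3.1),
$$\Lambda^\alpha u(x)<0\quad\text{for all }\alpha,\text{ whenever }(x-b^*)^2>Ce. \tag{3.5}$$
For small $\varepsilon$ this covers all $x$ with $|x-b^*|\ge r/4$. Since $Du_m=1$, we have $\Lambda^{\alpha_m}u(b)=0$, and the first bound follows.

Apply Lemma 3.2(3) to $g=\hat v-u+C_0\delta$ with $\tau=C\delta$ and $\rho=0$. This gives $|v-u|\le CE$ on $[0,b]$. Above $b$ we have $(v-u)'=v'-1$, which vanishes beyond $b^*$. By (3.1),
$$e\le CE+C|b-b^*|^3\le CE+Ce^{3/2}.$$
Hence $e\le CE$. The remaining inequalities follow from the definition of $E$.

2. Put $\phi_j=\Lambda u(x_j)$. Then $\phi_m=0$, and at nodes in $Z$,
$$Du_j=1-c_*^{-1}\phi_j\mathbf 1_{\{j<m\}},\qquad |\phi_j|\le C\big((x_j-b^*)^2+e\big). \tag{3.6}$$
By (3.2), $\sigma'=-\beta+O(|x-b^*|+E)$ on $Z'$, and $|\sigma(b^*)|\le Ce$. In particular $-2\beta\le\sigma'\le-\beta/2$ on $Z'$. This gives the zero $z$ and the expansion
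$$\sigma(x)=-\beta(x-z)\big(1+O(|x-z|+E)\big). \tag{3.7}$$
The assertions on $\xi$ follow by integration and from $\xi'=-\sigma/(\beta\xi)$. Together with part 1 they give (3.3).

3. By Lemma 3.1 and (3.6), the maximising retention at every node of $Z$ is $\alpha^*$.

If $m<j<N$, then $B_ju=0$ and $H_j^\alpha u=\Lambda^\alpha u(x_j)$. In view of (3.5), this node becomes a continuation node exactly when $\phi_j\ge0$.

If $1\le j\le m$, then $\max_\alpha H_j^\alpha u\ge0$, with equality in $Z$. Also $B_ju=\Lambda^{\alpha_{j-1}}u(x_{j-1})/c(\alpha_{j-1})$. In view of (3.5), this node becomes a dividend node exactly when $\phi_{j-1}>0$.

It remains to find the signs of $\phi_j$ in $Z'$. By (3.6),
$$\phi_{j+1}-\phi_j=\int_{x_j}^{x_{j+1}}\sigma+\omega\delta\,\phi_j\mathbf 1_{\{j<m\}}. \tag{3.8}$$
Therefore
$$\phi_j=\int_b^{x_j}\sigma\quad(j\ge m),\qquad \phi_j=-\sum_{i=j}^{m-1}(1+\omega\delta)^{j-i-1}\int_{x_i}^{x_{i+1}}\sigma\quad(j<m). \tag{3.9}$$
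For $j<m$, the sign of $\phi_j$ is thus opposite to that of $\int_{x_j}^b w\sigma$, where
$$w(y)=(1+\omega\delta)^{z/\delta-\lfloor y/\delta\rfloor}=1-\omega(y-z)+O\big((y-z)^2+\delta\big).$$
On $Z'$ we have $1/2\le w\le2$, and $\sigma$ is positive before $z$ and negative after it. By (3.5), $\phi_j<0$ near both ends of $Z'$.

*First case: $b\le z$.* There is a unique $\tilde b\ge z$ in $Z'$ with $\int_b^{\tilde b}\sigma=0$. By (3.9), $\phi_j\ge0$ exactly when $b\le x_j\le\tilde b$. The new policy therefore has its barrier at the last node not exceeding $\tilde b$. Moreover $\xi(\tilde b)=-s$.

*Second case: $b>z$.* There is a unique $\tilde b<z$ in $Z'$ with $\int_{\tilde b}^b w\sigma=0$. Now $\phi_j>0$ exactly when $\tilde b<x_j<b$, and $\phi_j<0$ for $j>m$. The new policy has its barrier at the first node exceeding $\tilde b$. The bounds on $w$ give $|\xi(\tilde b)|\le2s$. Using (3.7),
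$$\frac\beta2\big(\xi(\tilde b)^2-s^2\big)=\int_{\tilde b}^b(1-w)\sigma=-\omega\beta\int_{\tilde b}^b(y-z)^2\,dy+O(s^4+s^3E+s^2\delta).$$
The right side is $O(s^3+s^2\delta)$. Hence $|\xi(\tilde b)|$, $z-\tilde b$ and $b-z$ all equal $s(1+O(s+E))$. The last integral is then $\frac23s^3(1+O(s+E))$. Division by $\frac\beta2(|\xi(\tilde b)|+s)$ proves (3.4). ∎

In both cases, (3.7) and (3.9) also give
$$\phi_j\le Cs^2\quad\text{for all }j. \tag{3.10}$$

The next proposition allows the barrier to stop short of $b^H$. This will be used in Section 5.

**Proposition 3.4.** *In the setting of Proposition 3.3, let $\bar\pi$ use the maximising retentions for $u$, with a barrier $\bar b$ at any node between $b$ and $b^H$, endpoints included. Mark its associated quantities by a bar. Then $\bar\pi$ is regular and $\bar u\ge u$. With $\gamma=E-\bar E=\bar u(0)-u(0)$,*
$$\|\bar u-u\|\le C(\gamma+|s|^3),\qquad E\le C_1(\gamma+s^2+\delta), \tag{3.11}$$
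*for a constant $C_1>1$. For a fixed treaty, $\gamma$ can be omitted from the second inequality. If $\bar b=b^H$, then*
$$\bar s=-s+\tfrac23\omega(s^+)^2+O(|s|^3+\gamma+\delta), \tag{3.12}$$
$$\gamma\ge C^{-1}|s|^3\quad\text{whenever }s\le-C\delta. \tag{3.13}$$

*Proof.* The signs found above give $P^{\bar\pi}u\ge0$. By Lemma 3.2, $u\le\bar u\le v+C_0\delta$, so $\bar\pi$ is regular. The function $g=\bar u-u$ satisfies $L^{\bar\pi}g=-P^{\bar\pi}u$, and Lemma 3.2(3) yields
$$\max_{x_j\le\bar b}g_j+\delta\sum_{x_j\le\bar b}P_j^{\bar\pi}u\le C\gamma. \tag{3.14}$$
Above $\bar b$, the slope of $g$ is zero, except on $[\bar b,b]$ when $\bar b<b$. This interval has length $O(|s|)$, and the slope there is $O(s^2)$ by (3.10). This proves the first inequality in (3.11).

Let $\rho_j=\max_\alpha H_j^\alpha u$ for $x_j<b^*-r$, and $\rho_j=0$ otherwise. By (3.14), $\delta\sum\rho_j\le C\gamma$. For a fixed treaty, $\rho=0$. By (3.5) and (3.10), every action at every node has residual at most $\rho_j+Cs^2$ on $u$. Lemma 3.2(2), applied to $\pi^*$, gives
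$$v^{\pi^*}\le u+C\Big(s^2+\delta\sum_j\rho_j\Big).$$
Together with Lemma 3.2(4), this proves the second inequality and its version for a fixed treaty.

Now let $\bar b=b^H$ and $\Delta=\|\bar\sigma-\sigma\|$. By (3.2) and (3.11), $\Delta\le C(\gamma+|s|^3)$. Also $|\bar z-z|\le2\Delta/\beta$. We claim that $|\bar\xi-\xi|\le C\Delta$ on $Z'$. If $|x-z|\le4\Delta/\beta$, both coordinates are $O(\Delta)$. Otherwise they have the same sign, and
$$|\bar\xi(x)^2-\xi(x)^2|\le C\Delta|x-z|\le C\Delta|\xi(x)|,$$
which proves the claim. Thus $\bar s=\xi(\tilde b)+O(\Delta+\delta)$. Now (3.4) gives (3.12), since (3.11) absorbs the term $s^2E$.

Finally, let $s\le-C\delta$. By (3.9), the new continuation nodes have residual $\phi_j=\frac\beta2(s^2-\xi(x_j)^2)$. At least $C^{-1}|s|/\delta$ of them satisfy $|\xi(x_j)|\le|s|/2$. Inserting these in (3.14) gives (3.13). ∎

### 3.3 The rate of convergence

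**Theorem 3.5.** *Let Assumption 2.1 hold, let $\delta\le\delta_0$, and start Howard's algorithm from a regular policy. Then every iterate is a barrier policy. Denote the barriers by $b_n$.*

1. *For all $n\ge1$, $\|v_n-v\|\le C(n^{-2}+\delta)$.*
2. *For each $M>0$ there are $\zeta,C>0$ with the following property. Suppose that*
$$0<d:=|b_0-b^*|\le\zeta,\qquad \|v_0-v\|\le Md^2,$$
*and put $t_n=1/d+\omega n/3$. As long as $\delta t_n^2\le\zeta$, the signs of $b_n-b^*$ alternate, and*
$$\Big|\frac1{|b_n-b^*|}-t_n\Big|\le C\big(\log(n+2)+\delta t_n^3\big),\qquad \frac1{Ct_n^2}\le\|v_n-v\|\le\frac C{t_n^2}. \tag{3.15}$$
*In particular, if $d$ stays bounded away from zero, then*
$$n|b_n-b^*|\longrightarrow\frac{3c_*}{\lambda+q}\qquad\text{as }n\to\infty,\ \ \delta n^2\to0. \tag{3.16}$$

*Proof.* All iterates are regular by Proposition 3.4. Write $E_n$, $s_n$ and $\gamma_n=E_n-E_{n+1}\ge0$ for the associated quantities. With $\theta=1-1/C_1$, (3.11) gives
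$$E_{n+1}\le\theta E_n+s_n^2+\delta. \tag{3.17}$$

1. Suppose that $E_n\ge3C_1\delta$. By (3.11), either $\gamma_n$ or $s_n^2$ is at least $E_n/(3C_1)$. In the second case, $\gamma_n+\delta\le Cs_n^2$, and (3.12) gives $s_{n+1}=-s_n+O(s_n^2)$. One of $s_n,s_{n+1}$ is then at most $-|s_n|/2$, and (3.13) applies to it.

In both cases $E_{n+2}\le E_n-C^{-1}E_n^{3/2}$. So $E_n^{-1/2}$ increases by a fixed amount every two steps until $E_n<3C_1\delta$. Since $E_n$ is nonincreasing, the bound follows from Proposition 3.3(1).

2. Constants may now depend on $M$. We may assume $\delta\le\zeta d^2$. Then $E_0\le Cd^2$, and (3.3) gives $|s_0|=d(1+O(d))$ and $|s_n|\le C\zeta$ for all $n$. Choose $M_1\ge4/(1-\theta)$, depending only on $M$ and the model, such that $E_0\le M_1s_0^2$. Let $\nu$ be the first index, possibly infinite, with $s_\nu^2<\delta$. We claim that
$$E_n\le M_1s_n^2\quad\text{for }n\le\nu. \tag{3.18}$$
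If this holds for some $n<\nu$, then (3.12) and (3.17) give
$$s_{n+1}=-s_n\big(1+O(|s_n|)\big),\qquad E_{n+1}\le\tfrac12(1+\theta)M_1s_n^2 .$$
For small $\zeta$ this proves the claim, and it shows that the signs of $s_n$ alternate.

The term $\gamma_n$ in (3.12) may be as large as the quadratic term, but it telescopes. Let $K$ be the constant implicit in (3.12), and put
$$y_n^\pm=|s_n|\pm KE_n,\qquad \chi_n=\mathbf 1_{\{s_n>0\}}.$$
For $n<\nu$,
$$y_{n+1}^+\le y_n^+-\tfrac23\omega\chi_ns_n^2+K(|s_n|^3+\delta),\qquad y_{n+1}^-\ge y_n^--\tfrac23\omega\chi_ns_n^2-K(|s_n|^3+\delta).$$
We pass to reciprocals, as is usual for a neutral fixed point. By (3.18),
$$y_n^\pm y_{n+1}^\pm=s_n^2\big(1+O(|s_n|)\big),\qquad 1/y_n^\pm=1/|s_n|+O(1).$$
Divide the two inequalities by $y_n^\pm y_{n+1}^\pm$ and sum. Since $\sum_{i<n}\chi_i=n/2+O(1)$, we obtain
$$\Big|\frac1{|s_n|}-t_n\Big|\le C\Big(1+\sum_{i<n}\Big(|s_i|+\frac\delta{s_i^2}\Big)\Big),\qquad n\le\nu. \tag{3.19}$$

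We now show by induction that $\delta t_n^2\le\zeta$ implies $n<\nu$ and $1/2\le t_n|s_n|\le2$. If this is known for all $i<n$, then $n\le\nu$, and the right side of (3.19) is at most $C(\log(n+2)+\delta t_n^3)$. For small $\zeta$ this is at most $t_n/2$, because $t_n\ge\max(1/\zeta,\omega n/3)$. The bounds on $t_n|s_n|$ follow. They give $s_n^2\ge\delta/(4\zeta)\ge\delta$, so $n<\nu$.

By (3.3) and (3.18), $b_n-b^*=s_n+O(s_n^2)$. This proves the alternation and the first estimate in (3.15). The second follows from (3.18) and Proposition 3.3(1). ∎

**Remark 3.6.** Part 2 covers a start with optimal retentions and a slightly wrong barrier. Indeed, if the retentions maximise $H^\alpha v(x_j)$, then $|P^{\pi_0}\hat v|\le C(d^2+\delta)$ by (3.1). Lemma 3.2(2) gives $\|v_0-v\|\le Cd^2$ when $\delta\le d^2$. For a fixed treaty, every barrier close to $b^*$ with $\delta\le\zeta d^2$ is therefore covered.

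**Corollary 3.7.** *Assume the hypotheses of Theorem 3.5(2). Fix a sufficiently large constant $K$, and let $\delta/d^2$ be sufficiently small.*

1. *The first $n$ with $\|v_n-v\|\le K\delta$ lies between $C^{-1}\delta^{-1/2}$ and $C\delta^{-1/2}$.*
2. *For a fixed treaty, the same bounds hold for the first $n$ with $v_{n+1}=v_n$.*
3. *Let $C\delta^{3/2}\le\tau\le d^3$. If the algorithm stops as soon as $\|v_{n+1}-v_n\|<\tau$, its output has error at least $C^{-1}\tau^{2/3}$.*

*Proof.* 1. The upper bound follows from Theorem 3.5(1), and the lower bound from (3.15).

2. If $v_{n+1}=v_n$, then $b_{n+2}=b_{n+1}$. This is impossible while the barriers alternate, which gives the lower bound. For $n\ge\delta^{-1/2}$, Theorem 3.5(1) and Proposition 3.3(1) give $|b_n-b^*|\le C\sqrt\delta$. Only $O(\delta^{-1/2})$ policies have such a barrier. One of them recurs within that many further steps, and monotonicity then forces $v_{n+1}=v_n$.

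3. Let $l=\lceil(C_2/\tau)^{1/3}\rceil$, with $C_2$ large. The conditions on $\tau$ give $t_{2l}\le C\tau^{-1/3}$ and $\delta t_{2l}^2\le\zeta$. Some $n\in[l,2l)$ has $\gamma_n\le E_l/l\le Cl^{-3}$. By (3.11), $\|v_{n+1}-v_n\|\le Cl^{-3}<\tau$. So the algorithm stops by step $2l$, and (3.15) gives the claim. ∎

## 4 Explicit results for exponential jumps

In this section the claims are exponential. Let $\mu$ be the rate of the retained claims under $\alpha^*$, and write $c=c_*$. Then $(Tu)'=\mu(u-Tu)$. Hence, if $u'=1$ on $[b,R]$,
$$(\Lambda u)'(x)=\sigma[u](x)=-q+\big(q+\sigma[u](b)\big)e^{-\mu(x-b)},\qquad x\ge b. \tag{4.1}$$
Put $\ell=Tu(0)=k\big(a-(1-e^{-\mu a})/\mu\big)$. Computing $(Hu)'+\mu Hu$ shows that $Hu=0$ on $[0,b]$ is equivalent to
$$cu''+(c\mu-\lambda-q)u'-\mu qu=0,\qquad (\lambda+q)u(0)-cu'(0)=\lambda\ell. \tag{4.2}$$
The characteristic roots satisfy $-\mu<\rho_-<0<\rho_+$. The classical scale function is proportional to
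$$W(x)=(\mu+\rho_+)e^{\rho_+x}-(\mu+\rho_-)e^{\rho_-x}.$$
It solves (4.2) with $\ell=0$, and $W,W'>0$ on $[0,\infty)$.

### 4.1 Verification of the assumption

**Proposition 4.1.** *For exponential claims, in each of the following cases there is $b^*>0$ such that Assumption 2.1 holds for every $R>b^*$.*

1. *The treaty is fixed and $\lambda\mu(c-q\ell)>(\lambda+q)^2$.*
2. *The set $\mathcal U$ is finite and contains $1$, and $q$ is sufficiently small, the other parameters being fixed.*

*Proof.* 1. Let $Y$ solve the differential equation in (4.2) with $Y'(0)=1$ and $Y''(0)=0$. Then
$$Y'(y)=\frac{\rho_+e^{\rho_-y}-\rho_-e^{\rho_+y}}{\rho_+-\rho_-}$$
is strictly convex, with minimum $1$ at $0$. The function $G=(\lambda+q)Y-cY'$ satisfies $G'\ge\lambda+q$ on $(-\infty,0]$, and
$$G(0)=\frac{\lambda\mu c-(\lambda+q)^2}{\mu q}>\lambda\ell .$$
So $G(-b)=\lambda\ell$ has a unique solution $b=b^*\ge0$, and it is positive. Put $v=Y(\cdot-b^*)$ on $[0,b^*]$ and continue with slope one. On $[0,b^*]$ we have $Hv=0$ and $\Lambda v=c(1-v')$, so $\Lambda v(b^*)=\sigma[v](b^*)=0$. Now (4.1) gives (A1) and $\beta=\mu q$.

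2. Normalise the mean claim to one, and let $c$ and $W$ refer to retention $1$. For $p\ge ka+1$, let $V_p$ solve the Lipschitz Volterra equation
$$V'=\min_\alpha\frac{(\lambda+q)V-\lambda T^\alpha V}{c(\alpha)},\qquad V(0)=p,$$
on $[0,\infty)$. As long as $V_p$ is increasing, $T^\alpha V_p\le V_p$. It follows that $V_p'\ge(qp/c)e^{qx/c}$ everywhere. The set of $p$ with $V_p'\ge1$ is therefore nonempty, and it is closed. Let $p^*$ be its minimum and $V=V_{p^*}$.

For every $b$, we have $V\ge W/W'(b)$ on $[0,b]$. Indeed, $g=W/W'(b)-V$ satisfies $cg'+\lambda T_0^1g-(\lambda+q)g\ge0$ and $g'(b)\le0$, which excludes a positive maximum. Take $b=q^{-1/2}$. As $q\to0$, we have $\rho_+\sim q/(c-\lambda)$ and $\rho_-\to-\varrho$, where $\varrho=1-\lambda/c$. Hence
$$\liminf_{q\to0}qV(x)\ge(c-\lambda)\Phi(x),\qquad \Phi(x)=1-\frac\lambda c\,e^{-\varrho x}. \tag{4.3}$$

In particular $p^*\to\infty$. By minimality, continuity in $p$ and the growth of $V_p'$, the function $V'$ attains the value one. Let $b^*$ be the first point where it does. Put $v=V$ on $[0,b^*]$ and continue with slope one.

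The function $h=v-T^\alpha v$ satisfies $h'\ge1-h/\alpha$ and $h(0)\ge p^*-ka$. Therefore
$$\Lambda^\alpha v(x)\le c-\lambda-(1-\alpha)\eta_2\lambda-qv(x)-\lambda(p^*-ka-1)e^{-x/\alpha}. \tag{4.4}$$
Since $\max_\alpha\Lambda^\alpha v(b^*)=0$, this forces $b^*\to\infty$. Then $\liminf qv(b^*)\ge c-\lambda$ by (4.3). For small $q$, (4.4) now gives $\Lambda^\alpha v<0$ on $[b^*,\infty)$ for every $\alpha\in\mathcal U\setminus\{1\}$. Thus (A2) holds with $\alpha^*=1$.

Finally, $\Lambda^1V\le0$ has an interior maximum at $b^*$, so $\sigma[v](b^*)=0$. Again (4.1) gives (A1) and (A3). ∎

**Remark 4.2.** The second case includes models in which the optimal retention changes with the surplus. Let $a=0$, and suppose that some $\alpha\in\mathcal U$ has $c(\alpha)>\lambda\alpha/(1-\alpha\varrho)$. This holds for a given $\alpha<1$ when $\eta_2$ is close to $\eta_1$. If full retention were optimal on $[0,b^*]$ along a sequence $q\to0$, then $c(\alpha)\Phi'+\lambda(T_0^\alpha\Phi-\Phi)\le0$ on $[0,\infty)$. But this expression is asymptotic to a positive multiple of $e^{-\varrho x}$.

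### 4.2 Arbitrary initial barriers

**Theorem 4.3.** *Assume the hypotheses of Proposition 4.1(1), with $R>b^*$. Start from barrier policies whose barriers converge, as $\delta\to0$, to any point of $[0,R]\setminus\{b^*\}$. Then (3.16) holds, and the first $n$ with $v_{n+1}=v_n$ is of exact order $\delta^{-1/2}$.*

*Proof.* Put $V=Y(\cdot-b^*)$ and $\psi=(V'-1)/W'$ on $[0,R]$. Then $\psi$ vanishes at $b^*$ and is positive elsewhere. If $\psi'(b)=0$, the solution $V-\psi(b)W$ of (4.2) has first derivative $1$ and second derivative $0$ at $b$. It therefore equals $Y(\cdot-b)$, so $G(-b)=\lambda\ell$ and $b=b^*$. Thus $\psi'<0$ before $b^*$ and $\psi'>0$ after it.

The value of the barrier $b$ in the continuous problem is $u_b=V-\psi(b)W$ on $[0,b]$, continued with slope one. Put $\varphi_b=\Lambda u_b\in C^1([0,R])$. Then
$$\varphi_b=cW'\,(\psi(b)-\psi)\ \text{ on }[0,b],\qquad \varphi_b'(b)=-cW'(b)\psi'(b),$$
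and $\varphi_b'$ is given by (4.1) on $[b,R]$.

*First case: $b>b^*$.* Then $\varphi_b$ is negative on $(b,R]$ and positive on $[b^*,b)$. It has at most one further zero, which is simple. Let $\Psi(b)<b^*$ be this zero, or $0$ if there is none.

*Second case: $b<b^*$.* Then $\varphi_b$ is negative on $[0,b)$, has positive slope at $b$, and is strictly concave on $[b,R]$. The function $g=v-u_b$ is positive and nondecreasing on $[0,b^*]$, so
$$\varphi_b(b^*)=(\lambda+q)g(b^*)-\lambda T_0g(b^*)\ge qg(b^*)>0.$$
Again there is at most one further zero, which is simple. Let $\Psi(b)>b^*$ be this zero, or $R$ if there is none.

As the zeros are simple, $\Psi$ is continuous on $[0,R]\setminus\{b^*\}$. Suppose that grid barriers converge to $b\ne b^*$. By Lemma 3.2(2), their values converge uniformly to $u_b$. For a fixed treaty, the switching rule in Proposition 3.3 and the identity (3.8) hold on the whole grid. Hence $\phi_j$ and $D\phi_j$ converge uniformly to $\varphi_b$ and $\varphi_b'$. For small $\delta$ the next policy is therefore a barrier policy, and its barrier converges to $\Psi(b)$.

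Passing to the limit in $v_{n+1}\ge v_n$ gives $u_{\Psi(b)}\ge u_b$. These functions differ, since only one of them is affine between $b$ and $\Psi(b)$. The continuous function $J(b)=\int_0^R u_b$ thus satisfies $J(\Psi(b))>J(b)$ for $b\ne b^*$. Every orbit of $\Psi$ consequently converges to $b^*$, without reaching it.

For small $\delta$, after a number of steps independent of $\delta$, the distance from the barrier to $b^*$ is therefore below $\zeta$ and bounded away from zero. Remark 3.6, Theorem 3.5 and Corollary 3.7 apply from that step on. ∎

## 5 A half-step algorithm

Averaging is the classical remedy for an iteration with multiplier $-1$. The *half-step algorithm* updates the retentions as Howard's algorithm does, but places the new barrier at a node nearest to $(b+b^H)/2$. Each iteration still requires one linear solve.

**Theorem 5.1.** *Let Assumption 2.1 hold, let $\delta\le\delta_0$, and start the half-step algorithm from a regular policy. Its values are nondecreasing, and there is $\theta_1<1$, independent of $\delta$, such that*
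$$\|v_n-v\|\le C(\theta_1^n+\delta).$$
*For a fixed treaty,*
$$\|v_{n+1}-v\|\le C\big(\|v_n-v\|^2+\delta\big).$$
*An error of order $\delta$ is thus reached in $O(\log(1/\delta))$ iterations, and in $O(\log\log(1/\delta))$ iterations for a fixed treaty.*

*Proof.* By Proposition 3.4, the iterates are regular, their values are nondecreasing, and (3.11) and (3.17) hold. By Proposition 3.3,
$$b_n=b^*+s_n+O(E_n),\qquad b_n^H=b^*-s_n+O(E_n).$$
Hence $b_{n+1}=b^*+O(E_n)$, and (3.3) gives $|s_{n+1}|\le CE_n$. By (3.17),
$$E_{n+2}\le\theta E_{n+1}+CE_n^2+\delta\le(\theta+CE_0)E_n+\delta .$$
Since $E_0\le C\varepsilon$, the factor is bounded by a constant less than one. This proves the geometric bound. For a fixed treaty, the second inequality in (3.11) gives $E_{n+1}\le C(E_n^2+\delta)$. Proposition 3.3(1) converts both estimates to the stated form. ∎

## 6 Conclusion

Near a nondegenerate dividend barrier in the Cramér–Lundberg model, Howard's algorithm overshoots by almost exactly the distance it should have corrected. For the starts in Theorems 3.5(2) and 4.3, the iteration count therefore grows like the square root of the number of nodes. Near the optimum, halving the move of the barrier replaces this growth by at most logarithmic growth.

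Apart from Theorem 4.3, the convergence results are local. They do not cover several dividend bands, or a retention at $b^*$ that is a smooth interior maximiser over an interval. They also exclude discontinuous claim densities, such as the uniform density in the numerical example of [1].
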